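# Extraction of noise covariances from calcium imaging without a model of spiking or fluorescence

Claude

*Autonomous unpublished manuscript*

**Abstract** Noise correlations are attributed to input that neurons share, but calcium imaging shows this input only after spike generation, calcium dynamics and the indicator have transformed it. We prove that these transformations need not be modeled if the stimulus can be chosen. Each neuron is assumed to add a linear stimulus drive to stationary Gaussian noise and to pass the sum through its own unknown random channel with exponentially fading memory. For two stimulus-responsive neurons that can be driven separately and have nondegenerate noise, the first two moments of the responses determine the receptive fields and the entire noise cross-covariance function, in stimulus units and up to signs. Under further regularity conditions, including finite-range noise and a positive response to current input, we determine the minimax error from $T$ frames at stimulus amplitude $A\ge1$. It is $\exp\{-\Theta(\log T/\log(2+A^{-2}\log T))\}$, and it is of exact order $T^{-1/2}$ once $A^2$ exceeds a constant multiple of $\log T$. The estimator finds a stimulus that cancels the shared noise.

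## Introduction

Signal correlations describe the similarity of two neurons' responses to a stimulus. Noise correlations describe the fluctuations they share beyond it, and are usually read as evidence of common input. However, the correlation between outputs depends on firing rates and spiking non-linearities as well as on the correlation between inputs (*de la Rocha et al., 2007*; *Lyamzin et al., 2015*). Calcium imaging adds a further transformation that is slow, noisy, non-linear and different in every cell.

The usual remedy is to specify the transformation and invert it. For spike trains this has been done with threshold models (*Dorn and Ringach, 2003*; *Macke et al., 2009*) and with linear-nonlinear models under white-noise stimulation (*Nykamp, 2002*). *Rupasinghe et al. (2021)* carried the approach to fluorescence. They defined signal and noise correlations at the level of a latent Gaussian input and estimated them without deconvolving spikes. Their method assumes logistic Bernoulli spiking, first-order calcium dynamics and Gaussian observation noise, with calibrated constants. Their error bounds also require the latent input to be constant over long windows, and retain a term of the order of the observation noise variance.

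Less restrictive results exist for related targets. *Wakhloo and Mizera (2026)* relate correlations to effective connectivity across a range of network models. Noise that enters before an unknown static function is studied in regression with Berkson errors (*Schennach, 2013*) and in binary choice with a regressor of large support (*Lewbel, 2000*). Psychophysics expresses internal noise in the units of an external stimulus (*Pelli and Farell, 1999*). To our knowledge, no existing result recovers input covariances through unknown non-linear channels with memory.

We start from a simple fact: jointly Gaussian inputs with zero cross-covariance are independent, and so are any outputs computed separately from them. A stimulus whose signal covariance is the negative of the noise covariance therefore decorrelates two traces, whatever happens between input and fluorescence. The difficulties are to find this stimulus when the receptive fields are unknown, to exclude spurious zeros of the output covariance, and to determine what is possible when the stimulus is too weak to cancel the noise.

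Under the assumptions stated below, we obtain: (1) identifiability of the noise cross-covariance at every lag, for non-constant channels with exponentially fading memory, (2) an estimator with the parametric rate $T^{-1/2}$, (3) a single open-loop protocol that attains this rate up to logarithmic factors for all regular pairs in a population, and (4) matching bounds on the effect of stimulus amplitude. These show that amplitude of order $\sqrt{\log T}$, which (2) and (3) use, is necessary for any polynomial rate.

## Results

We first describe the model, and then state the identifiability theorem and the performance bounds. The estimator is given in Materials and methods, and the proofs in the appendices.

### Signal and noise behind an unknown channel

The experimenter presents stimuli $\mathbf s_t\in\mathbb R^M$ in frames $t=1,\dots,T$, with $\mathbf s_t=\mathbf 0$ earlier. The input to neuron $j$ is

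$$u^{(j)}_t=\sum_{k=0}^{R-1}\mathbf d_{j,k}^\top\mathbf s_{t-k}+x^{(j)}_t .$$

We call the first term the *drive*. The receptive field is written as a polynomial $\mathbf d_j(z)=\sum_k\mathbf d_{j,k}z^k$ in the delay operator $z$, and the norm of a polynomial is the Euclidean norm of its coefficients. We set $\|\mathbf d_j\|=1$, so that input is measured in stimulus units. The noise $(x^{(j)}_t)$ is a centered stationary Gaussian process.

The *reading* of neuron $j$ is a bounded transform of its fluorescence:

$$y^{(j)}_t=\Psi_j\big(U^{(j)}_t,E^{(j)}_t\big)\in[0,1].$$

Capital letters denote histories, as in $U_t=(u_t,u_{t-1},\dots)$, with entries indexed from $0$. The entries of $E^{(j)}$ are private random variables. They are i.i.d. in time, and independent across neurons, of the noise, and of the experimenter's randomization. The *channel* $\Psi_j$ is an unknown measurable function. It contains the baseline, gain, spike generation, calcium dynamics, indicator and observation noise. Put $g_j(U):=\mathbb E\,\Psi_j(U,E)$.

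For a pair of neurons labeled $1$ and $2$, the target is

$$\Gamma(\tau):=\mathbb E\big[x^{(1)}_tx^{(2)}_{t+\tau}\big].$$

Fix $M\ge2$, $R\ge1$, $0<\alpha<1$, $0<\lambda\le1/4$, $\Lambda\ge2$ and $0<\kappa\le e^{-\Lambda^2}/8$.

**Assumption (1): fading memory.** For every $m\ge0$, if $(U,E)$ and $(U',E')$ agree in their first $m$ entries, then $\mathbb E|\Psi_j(U,E)-\Psi_j(U',E')|\le\Lambda\alpha^m$. The expectation is over the $m$ shared private variables, with all other entries fixed arbitrarily.

**Assumption (2): nondegenerate noise.** The spectral density matrix of $(x^{(1)},x^{(2)})$ has eigenvalues in $[\lambda,\Lambda]$. Spectra are normalized so that unit white noise has density $1$.

**Assumption (3): distinct tuning.** There are $\mathbf e_1,\mathbf e_2\in\mathbb R[z]^M$, of degree less than $R$ and norm at most $\Lambda$, with $\mathbf d_i(z)^\top\mathbf e_j(z)=\delta_{ij}$.

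Thus some stimulus pattern, unknown to the experimenter, drives each neuron without driving the other. For instantaneous receptive fields this means that $\mathbf d_1$ and $\mathbf d_2$ are not parallel. Only the rates need the next assumption.

**Assumption (4): regularity.** All noise covariances vanish at lags $|\tau|\ge R$. The last nonzero coefficient of each $\mathbf d_j$ has norm at least $\kappa$. For every centered stationary Gaussian input with spectral density in $[\lambda,2\Lambda^2]$,

$$\frac{\partial}{\partial\theta}\,\mathbb E\,g_j(u_0+\theta,u_{-1},u_{-2},\dots)\Big|_{\theta=0}\ge\kappa .$$

The last condition says that a small pulse in the current frame raises the mean reading. It does not require monotonicity in past inputs. Let $\mathcal M$ be the class of models for the pair that satisfy Assumptions (1–4). Appendix 1 shows that the channel of *Rupasinghe et al. (2021)* meets the channel conditions, for suitable constants, at every level of observation noise.

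### Identifiability

Private Gaussian noise can be assigned either to the input or to the channel, so noise variances are defined only after a convention is chosen. Write $\mathsf S_vf(\theta):=\mathbb Ef(\theta+\zeta)$, where $\zeta$ has i.i.d. $\mathcal N(0,v)$ entries. We call a channel *irreducible* if there are no $v>0$ and bounded measurable $\tilde g$ with $g_j=\mathsf S_v\tilde g$ almost surely under the law of the noise history. The logistic channel is irreducible (Appendix 1).

**Theorem 1 (Identifiability).** *Consider two models satisfying Assumptions (1–3), and suppose that in the first, each neuron's mean reading depends on the stimulus. Fix any $A>0$. Suppose that the models have the same $\mathbb Ey^{(1)}_t$, $\mathbb Ey^{(2)}_t$ and $\mathbb E[y^{(1)}_ty^{(2)}_{t'}]$, for all $t,t'$, under every deterministic stimulus of finite duration with $\|\mathbf s_t\|\le A$. Then there are signs $\iota_1,\iota_2\in\{\pm1\}$ such that*

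$$\mathbf d_j'=\iota_j\mathbf d_j,\qquad \Gamma'(\tau)=\iota_1\iota_2\Gamma(\tau)\quad\text{for all }\tau .$$

*If, in both models, the noise is temporally white and the channels are irreducible, then the noise variances agree as well.*

*Proof.* See Appendix 2. ∎

The signs cannot be determined, since a channel may reverse the sign of its input. Assumption (4) fixes them. The receptive fields determine the signal correlation for any stimulus ensemble. Hence, for white noise and irreducible channels, both correlation coefficients defined by *Rupasinghe et al. (2021)* are identified, up to these signs, without their model of spiking and fluorescence.

### Theoretical analysis of the estimation error

Define the minimax error

$$\mathcal R(T,A):=\inf\ \sup_{\mathcal M}\ \mathbb E\max_\tau\big|\widehat\Gamma(\tau)-\Gamma(\tau)\big| .$$

The infimum is over all estimators and all stimulus protocols with $\|\mathbf s_t\|\le A$. Protocols may be randomized and may depend on earlier readings. Let

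$$\mathcal L:=\frac{\log T}{\log\left(2+A^{-2}\log T\right)} .$$

**Theorem 2 (Performance bounds).** *There are positive constants $c,C,T_0$, depending only on $(M,R,\alpha,\lambda,\Lambda,\kappa)$, such that the following hold for $T\ge T_0$ and $A\ge1$.*

*(a) If $A^2\ge C\log T$, then $c/\sqrt T\le\mathcal R(T,A)\le C/\sqrt T$.*

*(b) For every $A\ge1$, $\ e^{-C\mathcal L}\le\mathcal R(T,A)\le e^{-c\mathcal L}$.*

*(c) There is a randomized open-loop protocol of amplitude at most $A$ with the following property. In any population of $N\le T$ neurons, with probability at least $1-1/T$, the function $\Gamma$ is estimated to within $e^{-c\mathcal L}$ simultaneously for all pairs whose model lies in $\mathcal M$. If $A^2\ge C\log T$, the error is at most $(\log T)^C/\sqrt T$.*

*Proof.* See Appendix 3 for the upper bounds and Appendix 4 for the lower bounds. ∎

**Remark 1: Comparison with an oracle.** The lower bound in (a) holds even for an observer who sees the latent noise. Ignorance of the channels thus costs only a constant factor. The error tends to zero at fixed observation noise, within one recording, and the latent input need not vary slowly.

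**Remark 2: Effect of the stimulus amplitude.** Gaussian noise of fixed variance reaches amplitude of order $\sqrt{\log T}$ in $T$ frames, and this is the order required. If $A^2=o(\log T)$, no method has a polynomial rate over $\mathcal M$. For fixed $A$, the error is $\exp\{-\Theta(\log T/\log\log T)\}$.

**Remark 3: Effect of calcium dynamics.** The lower bounds use known receptive fields, white noise, memoryless Bernoulli neurons and directly observed spikes. The upper bounds allow unknown channels with infinite memory. Once the spiking non-linearity is unknown, unknown calcium dynamics therefore change only the constants in (a) and in the exponent of (b).

## Discussion

Direct extraction removed spike deconvolution from the estimation of latent correlations. Theorems 1 and 2 show that, under our assumptions, the model of spiking and fluorescence can be removed as well, because a controlled stimulus supplies the calibration. The lower bound shows what a model is still needed for: with stimuli of bounded amplitude, a polynomial rate requires restrictions beyond those that define $\mathcal M$.

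Several assumptions remain. Stimulus and Gaussian noise must add before the channel, and the law of the noise must not depend on the stimulus. The channels must be independent given their inputs, which excludes direct coupling within the pair and shared neuropil contamination. The results do not cover spontaneous activity alone. Our rates concern cross-covariances in stimulus units; for variances we prove identifiability only.

The estimator is designed to establish rates, and we have not tested it on data. Some of its constants come from a compactness argument, and the power of $\log T$ in (c) grows with the number of probe parameters. An economical search for the cancelling stimulus is a natural next step.

## Materials and methods

Throughout, $c$, $C$ and the constants in $O(\cdot)$ may change from line to line. Except in Appendix 2, they depend only on the parameters of $\mathcal M$. The constants $Q_0\le Q$, $\delta$, $b_*$ and $\varepsilon_0$ are fixed in Appendix 3. Minimizations are carried out to within $1/T$.

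### Probe stimuli

Let $\xi$ be scalar standard Gaussian white noise. A *probe* is a stimulus

$$\mathbf s_t=\boldsymbol\mu_t+(\mathbf G(z)\xi)_t,$$

where $\boldsymbol\mu$ is deterministic and supported on $|t|\le Q$, and $\mathbf G\in\mathbb R[z]^M$ has degree less than $3R$. Collect its coefficients in $\mathbf p=(\boldsymbol\mu,\mathbf G)\in\mathbb R^J$. The *moment map* $\Phi(\mathbf p)$ lists $\mathbb Ey^{(j)}_\tau$ and $\mathbb E[y^{(1)}_0y^{(2)}_\tau]$, for $j=1,2$ and $|\tau|\le Q$, when the probe has run since time $-\infty$.

### Estimating the moment map

Put $b=\min\{b_*,A/(C\sqrt{\log T})\}$. Divide $[-b,b]^J$ into a fixed number of equal subcubes, and place a tensor Chebyshev grid of degree $\lceil C\log T\rceil$ in each.

Divide the recording into segments of $\ell=2\lceil C\log T\rceil$ frames and share them equally among the grid points. In each segment, present the corresponding probe with fresh $\xi$, placing time $0$ at $Q$ frames before the end. Any stimulus frame of norm greater than $A$ is replaced by zero.

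Average the readings and their products at each grid point, and interpolate. If $b=b_*$, call the interpolant $\widehat\Phi$. Otherwise, let $\widehat\Phi$ be the moment map of a member of $\mathcal M$ that is closest to the interpolant, uniformly on $[-b,b]^J$.

### Finding the cancelling stimulus

**Step 1: Receptive fields.** Set $\mathbf G=0$. For $0\le k\le3R$, we estimate the gradient of $\mathbb Ey^{(j)}_0$ with respect to $\boldsymbol\mu_{-k}$, averaged against a fixed smooth density supported near $\boldsymbol\mu=0$. To do so, integrate $\widehat\Phi$ against the negative gradient of that density. Fit the results by the coefficients of $z^k$ in $\widehat H_j(z)\widehat{\mathbf d}_j(z)$. The scalar series $\widehat H_j$ must have constant term at least $\kappa/2$ and coefficients at most $\lambda^{-1/2}$ in modulus. The pair $(\widehat{\mathbf d}_1,\widehat{\mathbf d}_2)$ must satisfy the conditions on receptive fields in $\mathcal M$. Let $\widehat{\mathbf e}_1,\widehat{\mathbf e}_2$ be its patterns from Assumption (3).

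**Step 2: Coarse estimate.** Fix finitely many members of $\mathcal M$ whose moment maps form an $\varepsilon_0$-net in the uniform norm on $[-b_*,b_*]^J$. Let $\Gamma_0$ be the cross-covariance of the member nearest to $\widehat\Phi$.

**Step 3: Cancellation.** For a candidate $a=(a(\tau))_{|\tau|<R}$, set

$$\mathbf G_a(z)=z^{R-1}\Big(\widehat{\mathbf e}_1(z)-\widehat{\mathbf e}_2(z)\sum_{|\tau|<R}a(\tau)z^\tau\Big).\tag{1}$$

With exact patterns, this probe makes the cross-covariance of the two inputs equal to $\Gamma-a$. Let $\widehat F(a)$ be the vector of output cross-covariances at lags $|\tau|\le Q_0$ computed from $\widehat\Phi(0,\mathbf G_a)$. The open-loop estimate $\check\Gamma$ minimizes $\|\widehat F(a)\|$ over $\|a-\Gamma_0\|_1\le\delta$.

### Closed-loop refinement

For a single pair and $A^2\ge C\log T$, divide the recording into thirds. The amplitude limit is enforced as above.

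1. In the first third, compute $\check\Gamma$. Also compute the matrix $\widehat{\mathbf D}$ of difference quotients of $\widehat F$ at $\check\Gamma$, with step $T^{-1/4}$.
2. In the second, present i.i.d. $\mathcal N(0,\mathbf I/R)$ frames. Repeat the fit of Step 1 using the time averages of $R\,y^{(j)}_t\mathbf s_{t-k}$.
3. In the last, present the probe (1) with $a=\check\Gamma$ and the new patterns, and measure the output cross-covariances $\widetilde F$.

The first $\ell$ frames of the last two parts are discarded. The final estimate is $\widehat\Gamma=\check\Gamma-\widehat{\mathbf D}^{+}\widetilde F$, where $\widehat{\mathbf D}^+$ is the pseudoinverse, with entries truncated to $[-\Lambda,\Lambda]$.

## Appendix 1

### Relationship to the logistic forward model

Take the model of *Rupasinghe et al. (2021)* with diagonal scaling and diagonal observation noise covariance. A neuron spikes with probability $\phi(\mu+\beta u_t)$, where $\phi$ is logistic and $\beta>0$ is the norm of its unnormalized receptive field. Its fluorescence is $\gamma\sum_{k\ge0}\alpha^kn_{t-k}+w_t$, where $\gamma>0$, the $n_t$ are spikes and $w_t$ is Gaussian. Let the reading be the logistic function of the fluorescence.

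Frames at lag $m$ or more change the reading by at most $\gamma\alpha^m/(1-\alpha)$, which gives Assumption (1). Moreover,

$$g(U_t)=g^0(U_{t-1})+g^1(U_{t-1})\,\phi(\mu+\beta u_t),$$

where $g^1$ is bounded below by a positive constant because calcium is bounded. This gives the last condition of Assumption (4). The function $\mathsf S_v\tilde g$ is entire in its first entry, whereas $\phi$ has poles, so the channel is irreducible by Fubini's theorem. Rescaling inputs by $\beta$ does not change correlation coefficients.

Assumption (1) also allows the firing probability to depend arbitrarily on the current input and the last $r$ frames of spiking, provided that it never exceeds some $p<1$. Generate two spike trains from the same uniform variables and the same recent inputs. A run of $r$ uniforms above $p$ makes the trains agree thereafter, and the waiting time for such a run has a geometric tail. Any exponentially decaying calcium kernel and any Lipschitz indicator may follow.

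## Appendix 2

### Proof of Theorem 1

Define

$$m_j(\theta)=\mathbb E\,g_j(\theta+X^{(j)}_0),\qquad m^\tau(\theta_1,\theta_2)=\mathbb E\,g_1(\theta_1+X^{(1)}_0)\,g_2(\theta_2+X^{(2)}_\tau).$$

These functions *fade*: changing the entries of index $n$ or more changes their values by $O(\alpha^n)$. By Assumption (2), the noise contains an independent white component of variance $\lambda$. The functions are therefore entire in any finite set of entries, and $|\partial_km_j|\le\lambda^{-1/2}$.

#### Receptive fields

If a stimulus produces the drive history $\theta$, then the gradient of $\mathbb Ey^{(j)}_0$ with respect to $\mathbf s_{-k}$ is the coefficient of $z^k$ in

$$H(z)\mathbf d_j(z),\qquad H(z)=\sum_{k\ge0}\partial_km_j(\theta)z^k.\tag{2}$$

Since $m_j$ is non-constant, fades and is analytic, $H\ne0$ at arbitrarily small multiples of some finitely supported drive. The pattern $\mathbf e_j$ produces these drives. Thus $H\mathbf d_j=H'\mathbf d_j'$ for some nonzero power series $H,H'$.

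Multiplying by $\mathbf e_j^\top$ and by $\mathbf e_j'^\top$ gives $(\mathbf e_j^\top\mathbf d'_j)(\mathbf e_j'^\top\mathbf d_j)=1$. Both factors are polynomials, so both are constant. Hence $\mathbf d_j'=\pm\mathbf d_j$. After reversing input signs in the second model, we may assume that $\mathbf d_j'=\mathbf d_j$.

Using $\mathbf e_1$ and $\mathbf e_2$ together, we can produce every sufficiently small pair of drives on a given finite window. Analyticity and fading now show that $m_j$ and $m^\tau$ agree in the two models on all histories.

#### Cross-covariance

The next lemma shows that superpositions of shifts of a non-constant channel approximate a pure exponential. This is in the spirit of *Beurling (1945)*. Here there are infinitely many variables, and one superposition must work for both models.

**Lemma 1.** *Fix a neuron, and write $(g,X)$ and $(g',X')$ for its mean channel and noise history in the two models. There are a finitely supported $\omega^*\ne0$ and finite complex measures $\pi_k$ such that*

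$$\int g(\theta+X)\,\pi_k(d\theta)\longrightarrow\frac{e^{-i\omega^*\cdot X}}{\mathbb Ee^{-i\omega^*\cdot X}}\quad\text{in }L^2,$$

*and the same holds for $(g',X')$.*

*Proof of Lemma 1.* Let $m$ be the common mean function and put $\chi_\omega(\theta)=e^{i\omega\cdot\theta}$.

We first find frequencies that survive heavy smoothing. There are $\theta^*$ and a coordinate vector $\mathbf 1_l$ such that $w\mapsto m(\theta^*+w\mathbf 1_l)$ is non-constant. This function is bounded, so its Fourier transform is not supported at the origin. Hence some Schwartz function $K_1$, whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$, satisfies $\int K_1(w)m(\theta^*+w\mathbf 1_l)\,dw=1$.

Choose $n>l$ with $\|K_1\|_1\Lambda\alpha^n\le1/8$. Let $K$ on $\mathbb R^n$ be the product of $K_1$ in entry $l$ and band-limited Schwartz probability densities in the other entries. If these densities are concentrated enough, then $|\int K(w)m(\theta^*+w)\,dw|\ge3/4$. Let $\zeta_{\ge n}$ have i.i.d. $\mathcal N(0,V)$ entries from index $n$ on, and zeros before. By fading, for all large $V$,

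$$\Big|\int K(w)e^{-\|w\|^2/2V}\,\mathbb E\,m(\theta^*+w+\zeta_{\ge n})\,dw\Big|\ge\frac12 .$$

Expanding $K$ as a Fourier integral gives a frequency $\omega=\omega_V$, in a fixed compact subset of $\mathbb R^n\setminus\{0\}$, with

$$|\mathsf S_V(m\chi_\omega)(\theta^*)|\ge cV^{-n/2}.\tag{3}$$

Next we choose a scale. Put $G_v=\mathsf S_v(g\chi_\omega)$, $G'_v=\mathsf S_v(g'\chi_\omega)$ and $a_v=\mathsf S_v(m\chi_\omega)$. Then

$$a_v(\theta)=\mathbb E\big[\chi_{-\omega}(X)\,G_v(\theta+X)\big],\tag{4}$$

and likewise in the second model. The function $\nu(v)=\max\{\sup|G_v|,\sup|G'_v|\}$ is non-increasing and at most $1$. By (3) and (4), $\nu(V)\ge cV^{-n/2}$. For large $V$ there is therefore a $v\in[\sqrt V,V]$ with

$$\nu(v/2)\le4^{n+1}\nu(2v).$$

Otherwise, iteration along $V,V/4,V/16,\dots$ would give $\nu(V)\le CV^{-(n+1)/2}$.

Since $G_v=\mathsf S_{v/2}G_{v/2}$, Bessel's inequality bounds the $\ell^2$ norm of its gradient by $\sqrt{2/v}\,\nu(v/2)$. The covariance of $X$ is at most $\Lambda\mathbf I$. Apply the Gaussian Poincaré inequality to finitely many entries and pass to the limit by fading. With $\bar G(\theta)=\mathbb EG_v(\theta+X)$, this gives, for every $\theta$,

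$$\|G_v(\theta+X)-\bar G(\theta)\|_{L^2}\le C\nu(2v)/\sqrt v .\tag{5}$$

Consequently,

$$a_v(\theta)=\bar G(\theta)\,\mathbb E\chi_{-\omega}(X)+O\big(\nu(2v)/\sqrt v\big).\tag{6}$$

Both estimates hold in both models, and $\mathbb E\chi_{-\omega}(X)\ge c$.

For $v\ge\Lambda$, the function $G_{2v}$ is the average of $\bar G$ over Gaussian shifts with covariance $v\mathbf I-\operatorname{Cov}X$. So $\sup|\bar G|\ge\nu(2v)$ in at least one of the models. By (6), for large $V$ some $\theta$ has $|a_v(\theta)|\ge c\,\nu(2v)$. Define $\pi$ by $\int f\,d\pi=\mathsf S_v(f\chi_\omega)(\theta)/a_v(\theta)$. By (5) and (6), in either model,

$$\int g(\cdot+X)\,d\pi=\frac{\chi_{-\omega}(X)G_v(\theta+X)}{a_v(\theta)}=\frac{\chi_{-\omega}(X)}{\mathbb E\chi_{-\omega}(X)}+O_{L^2}(v^{-1/2}).$$

Let $V\to\infty$ along a sequence on which $\omega_V$ converges. ∎

Apply Lemma 1 to each neuron, obtaining frequencies $\omega_1$ and $\omega_2$. The integral of $m^\tau$ against the product of the two measures converges to

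$$\exp\Big(-\sum_{k,l}\omega_{1,k}\,\omega_{2,l}\,\Gamma(\tau+k-l)\Big),$$

and also to the same expression with $\Gamma'$. So a nonzero finite filter annihilates the square-summable sequence $\Gamma-\Gamma'$. Its transfer function has finitely many zeros, and hence $\Gamma=\Gamma'$.

#### Variances

Suppose that the noise is white and that the variance of neuron $j$ is larger by $v>0$ in the second model. Then $f=g_j-\mathsf S_vg'_j$ satisfies $\mathbb Ef(\theta+X^{(j)}_0)=0$ for all finitely supported $\theta$. By a Gaussian change of measure, $f(X^{(j)}_0)$ is orthogonal to every exponential of a finite linear combination of entries. These span a dense subspace of $L^2$, so $f=0$ almost surely. This contradicts irreducibility. The other ordering of the variances is symmetric. ∎

## Appendix 3

### Proof of the upper bounds in Theorem 2

We first show that an accurate moment map gives an accurate estimate, and then bound the error of $\widehat\Phi$.

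**Lemma 2.** *Let each drive be a deterministic sequence on a fixed window plus a filter of fixed degree applied to $\xi$. On any fixed cube of drive coefficients, the moments listed in $\Phi$ extend to holomorphic functions, bounded by $C$, on a complex $\rho$-neighborhood. The constants $\rho>0$ and $C$ are uniform over $\mathcal M$.*

*Proof of Lemma 2.* Truncate both histories after $m$ entries and telescope. This writes $g_1g_2=\sum_mf_m$, where $f_m$ depends on $2m$ inputs and $|f_m|\le C\alpha^m$. The same applies to $g_1$ or $g_2$ alone.

For real coefficients, the covariance matrix of these inputs is at least $\lambda\mathbf I$. A complex perturbation of size $\rho$ changes it by a banded matrix of operator norm $O(\rho)$, uniformly in $m$, and changes the mean by $O(\rho)$. Whiten by the unperturbed covariance. The determinant factor of the continued Gaussian density then grows by at most $(1-C\rho)^{-m}$. The real part of its quadratic form is at least $(1-C\rho)\|w\|^2-C$, where $w$ is the variable centered at the real part of the mean. So the density has $L^1$ norm at most $C(1+C\rho)^m$. The series of expectations converges uniformly once $\alpha(1+C\rho)<1$. ∎

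In particular, these moments have uniformly bounded derivatives of each order. The same conclusions hold for $\Phi$, because the drives are linear in $\mathbf p$. This also shows that the finite net of Step 2 exists.

The next lemma is a stable form of the coprimeness argument used in blind channel identification (*Xu et al., 1995*).

**Lemma 3.** *Let $(H,\mathbf d)$ and $(\widehat H,\widehat{\mathbf d})$ satisfy the constraints of Step 1. If $H\mathbf d$ and $\widehat H\widehat{\mathbf d}$ agree to within $\varepsilon$ up to degree $3R$, then $\|\widehat{\mathbf d}-\mathbf d\|\le C\varepsilon$.*

*Proof of Lemma 3.* By symmetry, assume $\deg\widehat{\mathbf d}\le\deg\mathbf d$. Up to degree $3R$ we have $\widehat{\mathbf d}=(H/\widehat H)\mathbf d+O(\varepsilon)$. Multiplying by $\mathbf e^\top$ gives $P:=\mathbf e^\top\widehat{\mathbf d}=H/\widehat H+O(\varepsilon)$ up to that degree. Therefore $\widehat{\mathbf d}=P\mathbf d+O(\varepsilon)$ as polynomials, since both sides have degree below $3R$.

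The leading coefficient of $\mathbf d$ has norm at least $\kappa$. Comparing coefficients from the top down shows that each non-constant coefficient of $P$ is $O(\varepsilon)$. So $\widehat{\mathbf d}$ is within $O(\varepsilon)$ of the positive multiple $(H(0)/\widehat H(0))\mathbf d$. Both receptive fields have norm one, and the claim follows. ∎

Let $F(a)$ be the vector of true output cross-covariances, at lags $|\tau|\le Q_0$, under the probe (1) with exact patterns.

**Lemma 4.** *There are $Q_0$ and $\delta\in(0,\lambda/2]$ such that $F(\Gamma)=0$ and $\|F(a)\|\ge c\|a-\Gamma\|_1$ whenever $\|a-\Gamma\|_1\le2\delta$.*

*Proof of Lemma 4.* The inputs are jointly Gaussian with cross-covariance $\Delta=\Gamma-a$. If $\Delta=0$, the readings are independent.

Suppose that $\|\Delta\|_1\le\lambda$. The noise cross-spectrum has modulus at most $\Lambda/2$, so both input spectra lie in $[\lambda,2\Lambda^2]$. The correlation between any linear functional of the first input and any linear functional of the second is at most $r=\|\Delta\|_1/\lambda$. Wiener chaos components of different orders are uncorrelated, and components of order $k$ have correlation at most $r^k$ (*Janson, 1997*). Hence

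$$F_\tau(a)=w_\tau+O(\|\Delta\|_1^2),\qquad w_\tau=\sum_{k,l\ge0}h_{1,k}h_{2,l}\,\Delta(\tau+k-l).$$

Here $h_{j,k}$ is the derivative of $\mathbb Eg_j$ with respect to a shift of entry $k$. Assumptions (1), (2) and (4) give $|h_{j,k}|\le C\alpha^k$ and $h_{j,0}\ge\kappa$.

By Jensen's formula, the geometric mean of $|\sum_kh_{j,k}z^k|$ on the unit circle is at least $\kappa$. By factoring into linear terms, the geometric mean of a polynomial of degree at most $2R$ is at least $4^{-R}$ times the $\ell^1$ norm of its coefficients. The $L^2$ norm dominates the geometric mean, so Parseval's identity gives

$$\Big(\sum_{\tau\in\mathbb Z}w_\tau^2\Big)^{1/2}\ge\kappa^24^{-R}\|\Delta\|_1 .$$

Since $|w_\tau|\le C\alpha^{|\tau|}\|\Delta\|_1$, a fixed range $|\tau|\le Q_0$ retains half of this bound. For small $\delta$, the quadratic remainder is absorbed. ∎

**Lemma 5.** *There are $Q\ge\max\{Q_0,3R\}$ and $\varepsilon_0>0$ with the following property. If two members of $\mathcal M$ have moment maps within $3\varepsilon_0$ on $[-1,1]^J$, then $\|\Gamma-\Gamma'\|_1\le\delta$.*

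*Proof of Lemma 5.* Otherwise, take counterexamples with $Q\to\infty$ and $\varepsilon_0\to0$. In each model, remove white noise of variance $\lambda/2$ from the inputs and use the deterministic channels $\mathsf S_{\lambda/2}g_j$. The moments in question are unchanged.

These channels fade uniformly and are uniformly Lipschitz in each entry. By a diagonal argument they converge pointwise along a subsequence. We may assume that the receptive fields, patterns and noise covariances converge too. Truncating histories shows that all the moments under finite deterministic stimuli converge.

The two limit models satisfy Assumptions (1–3), with $\lambda/2$ in place of $\lambda$. They have equal moments for stimuli of amplitude at most $1$. They also satisfy $\partial_0m_j(0)\ge\kappa$, because second derivatives are uniformly bounded. Theorem 1 applies, and (2) at zero stimulus shows that both signs are positive. The limits thus have equal cross-covariances, a contradiction. ∎

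Choose $b_*\ge1$ so that $[-b_*,b_*]^J$ contains every probe (1) with admissible patterns and $\|a-\Gamma\|_1\le1$.

#### From the moment map to the covariance

Suppose that $|\widehat\Phi-\Phi|\le\varepsilon$ on $[-b_*,b_*]^J$, where $1/T\le\varepsilon\le\varepsilon_0$.

By (2), Step 1 estimates the coefficients of $\bar H_j\mathbf d_j$ to within $O(\varepsilon)$, where $\bar H_j$ is an average of the series $H$. By Lemma 2 and Assumption (4), $\bar H_j(0)\ge\kappa/2$ if the averaging density has small enough support. The truth is therefore feasible in the fit, and Lemma 3 gives $\|\widehat{\mathbf d}_j-\mathbf d_j\|\le C\varepsilon$. Thus $\mathbf d_i^\top\widehat{\mathbf e}_j=\delta_{ij}+O(\varepsilon)$. Lemma 2 then yields

$$\|\widehat F(a)-F(a)\|\le C\varepsilon\qquad\text{for }\|a-\Gamma\|_1\le1.\tag{7}$$

The moment map selected in Step 2 is within $3\varepsilon_0$ of $\Phi$. By Lemma 5, $\Gamma$ is feasible in Step 3. By (7), $\|F(\check\Gamma)\|\le C\varepsilon$, and Lemma 4 gives

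$$\|\check\Gamma-\Gamma\|_1\le C\varepsilon .\tag{8}$$

#### Bounding the sampling error

By the choice of $b$, the probability that any stimulus frame exceeds the amplitude limit is at most $T^{-2}$. We may therefore analyze the protocol without that limit.

Replace each reading by a surrogate in which all history entries of index $\ell/2$ or more are set to fixed values. By Assumption (1), the $L^1$ error is at most $T^{-10}$. Surrogates from different segments are independent because the noise has finite range, and their moments are within $O(T^{-10})$ of $\Phi$.

Each grid point receives at least $T/(C\log T)^{J+1}$ segments. By Hoeffding's and Markov's inequalities, all grid averages for a given pair have error at most $(\log T)^C/\sqrt T$, except with probability $T^{-4}$.

Take the subcubes small compared with $\rho$. Lemma 2 then gives a polynomial approximation error of at most $1/T$ on each. Tensor Chebyshev interpolation has Lebesgue constant $O((\log\log T)^J)$. Hence the interpolant has uniform error at most

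$$\varepsilon_T=(\log T)^C/\sqrt T$$

on $[-b,b]^J$. If $A^2\ge C\log T$, then $b=b_*$ and (8) applies with $\varepsilon=\varepsilon_T$.

#### Weak stimuli

If $b<b_*$, then $\widehat\Phi-\Phi$ is $O(\varepsilon_T)$ on the small cube. We propagate this bound by a standard harmonic measure argument (see *Demanet and Townsend, 2019*, for stable extrapolation).

Fix $\mathbf p\in[-b_*,b_*]^J$, and let $f(t)$ be a component of $(\widehat\Phi-\Phi)(t\mathbf p)$, divided by a constant. By Lemma 2, $f$ is holomorphic with $|f|\le1$ on the closed $r$-neighborhood of $[0,1]$, for some fixed $r>0$. Also $|f|\le\varepsilon_T$ on $[-v,v]$, where $v=\min\{b/b_*,r/8\}$.

The Green function of the complement of $[-v,v]$ is $\mathcal G(t)=\log|t/v+\sqrt{t^2/v^2-1}|$. It is at least $\log(r/v)$ on $|t|=r$ and at most $\log(5r/8v)$ on $|t|\le r/4$. The maximum principle gives

$$\log|f(t)|\le\Big(1-\frac{\mathcal G(t)}{\log(r/v)}\Big)\log\varepsilon_T\le\frac{\log(8/5)}{\log(r/v)}\log\varepsilon_T\qquad(|t|\le r/4).$$

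The three-circles theorem moves the center of this disc by $r/4$ at the cost of halving the exponent. A bounded number of moves reaches $t=1$. Since $\log(r/v)\le C\log(2+A^{-2}\log T)$, we obtain $|\widehat\Phi-\Phi|\le Ce^{-c\mathcal L}$ on the large cube.

Now $\mathcal L\to\infty$ uniformly in $A\ge1$, so (8) applies for large $T$ and constant factors can be absorbed in the exponent. A union bound over at most $T^2$ pairs proves (c). The estimates are bounded, so the upper bound in (b) follows too.

#### Removing the logarithm

Let $\mathbf D$ be the derivative of $F$ at $\Gamma$. By Lemma 4, its smallest singular value is at least $c$. By Lemma 2, (7) and (8), outside an event of probability $O(1/T)$,

$$\check\Gamma-\Gamma=O(\varepsilon_T),\qquad\widehat{\mathbf D}-\mathbf D=O(\varepsilon_TT^{1/4}).$$

In each later part of the recording, condition on everything before it. Surrogates of depth $m\le\ell/2$ have $L^2$ error $O(\alpha^{m/2})$ and are independent at distances greater than $m+C$. So each time average is within $O(T^{-1/2})$ of its stationary expectation in $L^2$. The amplitude limit is again reached with probability $O(1/T)$.

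In the second part, Gaussian integration by parts shows that $R\,\mathbb E[y^{(j)}_t\mathbf s_{t-k}]$ is the coefficient of $z^k$ in $H_j\mathbf d_j$. The coefficients of $H_j$ are the mean shift derivatives under this stimulus, and $H_j(0)\ge\kappa$ because the input spectrum is at most $\Lambda+1$. By Lemma 3, the new receptive fields have expected error $O(T^{-1/2})$. Lemma 2 then gives

$$\widetilde F=\mathbf D(\check\Gamma-\Gamma)+O(\varepsilon_T^2)+O_{L^1}(T^{-1/2}).$$

Therefore, before truncation,

$$\widehat\Gamma-\Gamma=\widehat{\mathbf D}^+(\widehat{\mathbf D}-\mathbf D)(\check\Gamma-\Gamma)+O_{L^1}(T^{-1/2})=O_{L^1}(T^{-1/2}).$$

Truncation does not increase the error, and it limits the contribution of the exceptional events to $O(1/T)$. This proves the upper bound in (a). ∎

## Appendix 4

### Proof of the lower bounds in Theorem 2

Let $\mathbf d_1,\mathbf d_2$ be the first two coordinate vectors. Let the noise be white, with unit variances and correlation $\varrho\in[2/5,3/5]$, and let $y^{(j)}_t\sim\text{Bernoulli}(g_j(u^{(j)}_t))$. The choice $g_j=\frac12+\frac14\sin$ gives a member of $\mathcal M$, since the derivative in Assumption (4) is at least $e^{-\Lambda^2}/4$.

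Two values of $\varrho$ at distance $c/\sqrt T$ give noise sequences within total variation distance $1/2$. The data are a function of the noise and of independent randomness, so $\mathcal R\ge c/\sqrt T$. This proves the lower bound in (a), and the lower bound in (b) when $A^2>\log T$.

For $A^2\le\log T$ we match moments, as in lower bounds for Gaussian mixtures (*Wu and Yang, 2020*). We need one perturbation for each channel, such that each is nearly invisible alone but their product imitates a change in $\varrho$.

**Lemma 6.** *Let $(x_1,x_2)$ be standard bivariate normal with correlation $\varrho\in[2/5,3/5]$, and let $K\ge1$ be an integer. There are real functions $f_1,f_2$, bounded by $e^{CK}$ for an absolute constant $C$, such that for every polynomial $P(x_1,x_2)$ of degree at most $K$ and every $\psi\in\{1,\sin,\cos\}$,*

$$\mathbb E[f_1(x_1)\psi(x_2)P]=\mathbb E[\psi(x_1)f_2(x_2)P]=0,$$

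$$\mathbb E[f_1(x_1)f_2(x_2)P]=\mathbb E[\cos(x_1)\cos(x_2)P].$$

*Proof of Lemma 6.* Let $\varphi$ be the standard normal density, and let $\mathcal T$ be the span of $u^k$, $u^k\cos\varrho u$ and $u^k\sin\varrho u$ for $k\le K$. The function $\mathbb E[\psi(x_1)P\mid x_2=u]$ belongs to $\mathcal T$, as does its counterpart with the indices exchanged.

*Localization.* We use the Turán–Nazarov inequality (*Nazarov, 1994*). If $t$ is a linear combination of $n$ exponentials with purely imaginary exponents, $I$ is an interval and $E\subset I$ has positive measure, then $\sup_I|t|\le(C|I|/|E|)^{n-1}\sup_E|t|$. By letting frequencies coalesce, this applies with $n\le7K$ to members of $\mathcal T$ and to polynomials of degree at most $4K+2$.

For such a $t$, normalize $\int|t|\varphi=1$. By Markov's inequality, $|t|\le Ce^{K/2}$ on half of $[-\sqrt K,\sqrt K]$. Hence $|t(u)|\le(C|u|/\sqrt K)^{7K}$ for $|u|\ge\sqrt K$. It follows that, for an absolute constant $D$, at least $3/4$ of the mass of $|t|\varphi$ lies in $|u|\le D\sqrt K$. Set $r=6D\sqrt K$.

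*Construction of $f_2$.* Let $\chi$ be the $\mathcal N(r,1/2)$ density, and put $W(\zeta)=e^{-r\zeta+\zeta^2/4-1/2}\cos\zeta$. Let $a(\zeta)=\sum a_k\zeta^k$ be the polynomial of degree at most $3K+2$ that interpolates $W$ at $0$ and $\pm i\varrho$, each with multiplicity $K+1$. Its coefficients are real. With $\Omega(w)=(w^3+\varrho^2w)^{K+1}$, Hermite's formula reads

$$a(\zeta)=\frac1{2\pi i}\oint_{|w|=2\sqrt K}\frac{W(w)}{w-\zeta}\Big(1-\frac{\Omega(\zeta)}{\Omega(w)}\Big)dw .$$

Thus $|a|\le e^{CK}$ on $|\zeta|=\sqrt K$, and $|a_k|\le e^{CK}K^{-k/2}$. Define

$$q=\frac1\varphi\sum_k(-1)^ka_k\chi^{(k)},\qquad f_2=q-\cos .$$

Cauchy's estimate on circles of radius $\sqrt K$ gives $|\chi^{(k)}(u)|\le k!\,K^{-k/2}e^{5K-3(u-r)^2/4}$. Therefore $|q|\le e^{CK}$. Moreover,

$$\int f_2(u)e^{\zeta u}\varphi(u)\,du=\big(a(\zeta)-W(\zeta)\big)e^{r\zeta+\zeta^2/4}.$$

This vanishes with multiplicity $K+1$ at $0$ and $\pm i\varrho$, so $\int f_2t\varphi=0$ for all $t\in\mathcal T$. Hence $\mathbb E[\psi(x_1)f_2(x_2)P]=0$.

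*Construction of $f_1$.* Let $\mathcal K$ consist of the polynomials of degree at most $4K+2$ multiplied by the $\mathcal N(\varrho r,1-\varrho^2/2)$ density. Since $q\varphi$ is $\chi$ times a polynomial of degree at most $3K+2$, the function $\varphi(u)\,\mathbb E[q(x_2)P\mid x_1=u]$ belongs to $\mathcal K$.

By localization, each $h\in\mathcal K$ has at least $3/4$ of its $L^1$ mass in $|u-\varrho r|\le D\sqrt K$. This interval is disjoint from $|u|\le D\sqrt K$. So, for $t\in\mathcal T$,

$$\|t\varphi+h\|_1\ge\tfrac12\big(\|t\varphi\|_1+\|h\|_1\big).$$

The functional $t\varphi+h\mapsto\int h(u)\cos u\,du$ is therefore well defined and has norm at most $2$. By the Hahn–Banach theorem it is represented by a function $f_1$ with $|f_1|\le2$. Then $\mathbb E[f_1(x_1)\psi(x_2)P]=0$, and

$$\mathbb E[f_1(x_1)f_2(x_2)P]=\mathbb E[f_1(x_1)q(x_2)P]=\mathbb E[\cos(x_1)q(x_2)P]=\mathbb E[\cos(x_1)\cos(x_2)P].\qquad∎$$

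#### Two nearly indistinguishable models

Let $\gamma=e^{-C'K}$, $\eta=\frac14\sqrt{\tanh\gamma}$ and $\varrho_\pm=\frac12\pm\gamma$. Take $f_j^\pm$ from Lemma 6 at correlation $\varrho_\pm$, and set

$$g_1^\pm=\tfrac12+\tfrac14\sin\mp\,\eta f_1^\pm,\qquad g_2^\pm=\tfrac12+\tfrac14\sin+\,\eta f_2^\pm .$$

The perturbations change the derivative in Assumption (4) by at most $\eta e^{CK}/\sqrt\lambda$. For large $C'$, both models therefore have firing probabilities in $[0,1]$ and belong to $\mathcal M$.

For a drive $\theta\in\mathbb R^2$, put $S_\varrho=\mathbb E\sin(\theta_1+x_1)\sin(\theta_2+x_2)$, and define $C_\varrho$ likewise with cosines. Direct calculation gives $\partial_\varrho S_\varrho=C_\varrho$ and $\partial_\varrho C_\varrho=S_\varrho$. Consequently,

$$S_{\varrho_\pm}\mp\tanh(\gamma)\,C_{\varrho_\pm}=S_{1/2}/\cosh\gamma .\tag{9}$$

Given $\theta$, the law of one frame is determined by $\mathbb Ey^{(1)}$, $\mathbb Ey^{(2)}$ and $\mathbb E[y^{(1)}y^{(2)}]$. A derivative of order at most $K$ at $\theta=0$ inserts a polynomial of degree at most $K$ into these expectations. By Lemma 6, the two means agree between the models through order $K$. By Lemma 6 and (9), the product moment agrees through order $K$, in both models, with

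$$\tfrac14+\tfrac18e^{-1/2}(\sin\theta_1+\sin\theta_2)+\frac{S_{1/2}}{16\cosh\gamma}.$$

Let $\Delta(\theta)$ be the difference between the models in any of the three moments. For $\|\theta\|\le A$, the function $\zeta\mapsto\Delta(\zeta\theta)$ is entire and vanishes to order at least $K$ at zero. It is bounded by $2e^{2A^2|\zeta|^2}$, because the noise covariance is at least $\frac25\mathbf I$. If $K\ge4A^2$, Schwarz's lemma at radius $\sqrt K/2A$ gives

$$|\Delta(\theta)|\le2\big(4eA^2/K\big)^{K/2}.$$

Put $w=A^{-2}\log T\ge1$ and $K=\lceil C''\mathcal L\rceil$. For large $C''$ we have $K/(4eA^2)\ge\sqrt{2+w}$, and hence

$$|\Delta(\theta)|\le2(2+w)^{-K/4}\le T^{-2}.$$

Under any protocol of amplitude at most $A$, adaptive or not, the two experiments can thus be coupled frame by frame so that they coincide with probability $1-O(1/T)$. Their values of $\Gamma(0)$ differ by $2\gamma$. Every estimator therefore has expected error at least $\gamma/2\ge e^{-C\mathcal L}$ in one of the two models. This completes the proof of Theorem 2. ∎
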